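\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\cond}{\Rightarrow}
\newcommand{\dnec}{\widetilde{\Box}}
\newcommand{\states}[1]{\llbracket #1\rrbracket}
\newcommand{\at}[1]{\mathsf{#1}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\ex}{{\bigcirc_{\exists}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}

\title{Defeasible Standpoints over Temporal, Description and Guarded Logics: The Exact Complexity of Global Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Defeasible Standpoints over Temporal, Description and Guarded Logics}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the cost of adding defeasible standpoints to temporal, description and guarded logics. We work with well-founded orders on precisifications and a global conditional, which expresses defeasible modalities, defeasible sharpenings, and defeasible implications that stand directly under a box. We show that the order can be eliminated in favour of fixed points. Satisfiability turns out to be \textsc{2ExpSpace}-complete over LTL, \textsc{3ExpTime}-complete over \ALC{} with rigid roles, and \textsc{4ExpTime}-complete over the relational guarded fragment, where conditionals may have any number of free variables. For orders given by ordinal ranks, each problem is exactly one exponential easier, and no harder than without defeasibility. We also obtain decidability over every class of structures with a decidable monadic second-order theory, provided that non-rigid predicates are at most unary and conditionals have at most one free variable, an individual one. Finally, unrestricted use of defeasible implication makes all three logics undecidable, and rational closure is undecidable over LTL with rigid atoms.
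\end{abstract}

\section{Introduction}

Standpoint logics allow conflicting viewpoints to be recorded in one knowledge base~\cite{GR21}. A standpoint is interpreted as a set of \emph{precisifications}, each of which is one way of settling every question. Much of the appeal of the framework is that it can be placed on top of logics already in use, such as temporal logic~\cite{GGL23,DW24} and expressive ontology languages~\cite{GRS22,GR25}, without losing decidability.

Leisegang, Meyer and Varzinczak~\cite{LMV25} made the framework defeasible by ordering the precisifications by typicality, in the style of Kraus et al.~\cite{KLM90} and Britz and Varzinczak~\cite{BV18}. Their logic PDSL is propositional. They ask whether its operators can be added to more expressive logics, and whether it supports non-monotonic entailment. Later work on the second question is also propositional~\cite{LMV26}.

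Moving beyond propositional logic brings a new difficulty. A finite knowledge base now asserts and denies infinitely many conditionals, one for each time point or tuple of objects, and a single well-founded order must account for all of them. Models may need infinitely many precisifications and chains of unbounded length, so the small-model arguments of conditional logic no longer apply. The following example shows the kind of statement at issue.

\begin{example}\label{ex:food}
We borrow the vegan standpoint from~\cite{LMV25} and apply it to a product catalogue. All parties agree on the relations $\at{ingredient}$ and $\at{traceOf}$, but not on which items should be rejected. Let $\delta(x,y)$ be the conditional $(\at{Vegan}\wedge\at{Rejected}(y))\cond\at{Rejected}(x)$, which says that the most typical vegan views rejecting $y$ also reject $x$. We may assert it for ingredients and deny it for traces:
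\[
\forall xy\,(\at{ingredient}(y,x)\to\delta(x,y)),\qquad
\forall xy\,(\at{traceOf}(y,x)\to\neg\delta(x,y)).
\]
Both sentences are guarded. Neither is \emph{monodic}, since $\delta$ has two free variables. A temporal example is $\mathsf{G}((\at{Regulator}\wedge\at{approved})\cond\mathsf{X}\,\at{approved})$: at every moment, the most typical regulatory views that approve a product continue to do so.
\end{example}

The goal of this paper is to establish when such statements can be reasoned with, and at what cost. We treat every operator of PDSL, with one restriction: a defeasible implication must stand directly under a standpoint box. Under this restriction we prove decidability, with matching upper and lower bounds, over LTL, over \ALC{} with rigid roles, and over the relational guarded fragment without monodicity. The bounds separate partial orders from ranked orders by a full exponential, although the two have the same complexity for propositional global conditionals~\cite{FH94}. We also show that the restriction cannot be dropped, and that rational closure is undecidable in the temporal setting with rigid atoms.

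Section~\ref{sec:prelim} recalls PDSL and the automata that we use, and Section~\ref{sec:logic} defines the logics. Section~\ref{sec:sat} presents the elimination of the order and the main theorems. Section~\ref{sec:limits} gives the undecidability results. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open problems. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

A structure for PDSL consists of a non-empty set $\Pi$ of precisifications, a valuation for each of them, a set $\sigma(s)\subseteq\Pi$ for each standpoint symbol $s$, and a well-founded strict partial order $\prec$ on $\Pi$. Standpoint expressions $e,d$ are Boolean combinations of standpoint symbols, and $*$ denotes $\Pi$. Write $\states{\alpha}$ for the set of precisifications satisfying $\alpha$. At $\pi\in\Pi$:
\begin{itemize}
\item the necessity $\Box_e\alpha$ holds iff $\sigma(e)\subseteq\states{\alpha}$;
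\item the defeasible necessity $\dnec_e\alpha$ holds iff $\min_\prec\sigma(e)\subseteq\states{\alpha}$;
\item the defeasible sharpening $e\lesssim d$ holds iff $\min_\prec\sigma(e)\subseteq\sigma(d)$;
\item the defeasible implication $\alpha\leadsto\beta$ holds iff $\pi\notin\min_\prec\states{\alpha}$ or $\pi\in\states{\beta}$.
\end{itemize}
Only the last clause depends on $\pi$. We abbreviate $\Box_*$ to $\Box$ and $\neg\Box\neg$ to $\Diamond$. The order is \emph{ranked} if there is a map $r$ from $\Pi$ to the ordinals such that $\pi\prec\pi'$ iff $r(\pi)<r(\pi')$.

We write $\mu$ and $\nu$ for least and greatest fixed points, and MSO for monadic second-order logic. We use three facts about two-way alternating parity automata (2APA) on infinite words and on infinite binary trees.
\begin{description}
\item[(A1)] They are closed under complement and intersection, with linear growth.
\item[(A2)] An equivalent one-way nondeterministic parity automaton can be computed in exponential time~\cite{Var98}.
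\item[(A3)] Emptiness is in \textsc{ExpTime} on trees~\cite{Var98} and in \textsc{PSpace} on words~\cite{Ser06}.
\end{description}

\section{First-Order Defeasible Standpoint Logic}\label{sec:logic}

We combine the order of PDSL with the constant-domain semantics of first-order standpoint logic~\cite{GRS22}. One connective will do the work of all the modal operators.

\begin{definition}
A vocabulary is a set of predicate symbols, each declared \textbf{rigid} or \textbf{flexible}. Standpoint symbols are flexible nullary predicates. There are no constants or function symbols. Formulas are given by
\[
\alpha::=\top\mid R(\bar x)\mid x=y\mid\neg\alpha\mid\alpha\wedge\alpha\mid\exists x\,\alpha\mid\alpha\cond\alpha .
\]
A formula $\alpha\cond\beta$ is a \textbf{(global) conditional}.
\end{definition}

\begin{definition}
A \textbf{structure} is a tuple $M=(\mathfrak A,\Pi,\gamma,\prec)$. The \textbf{background} $\mathfrak A$ interprets the rigid symbols over a non-empty domain $\Delta$. The set $\Pi$ is non-empty, each $\gamma(\pi)$ interprets the flexible symbols over $\Delta$, and $\prec$ is a well-founded strict partial order on $\Pi$. Satisfaction is classical in $(\mathfrak A,\gamma(\pi))$, with the additional clause
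\[
M,\pi\Vdash(\alpha\cond\beta)(\bar a)\quad\text{iff}\quad\min\nolimits_\prec\states{\alpha(\bar a)}\subseteq\states{\beta(\bar a)}.
\]
A sentence is \textbf{preferentially satisfiable} if it holds at some precisification of some structure, and \textbf{ranked satisfiable} if the order can be chosen ranked.
\end{definition}

As in~\cite{LMV25}, a finite knowledge base $\mathcal K$ \emph{entails} $\varphi$ if $\varphi$ holds throughout every structure in which $\mathcal K$ holds throughout. The convention that a standpoint $s$ is non-empty can be imposed by adding $\Diamond s$.

\begin{proposition}\label{prop:ops}
Read standpoint expressions as Boolean formulas. Then
\begin{align*}
\Box_e\alpha&\equiv(e\wedge\neg\alpha)\cond\bot, & \dnec_e\alpha&\equiv e\cond\alpha,\\
e\lesssim d&\equiv e\cond d, & \Box_e(\alpha\leadsto\beta)&\equiv\alpha\cond(e\to\beta).
\end{align*}
Under either semantics, $\mathcal K$ entails $\varphi$ iff $\Box\bigwedge\mathcal K\wedge\neg\varphi$ is unsatisfiable.
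\end{proposition}

In particular, we cover every defeasible implication asserted as an axiom. We also cover the situated conditionals of~\cite{LMV26}, which as axioms become $(e\wedge\alpha)\cond\beta$. We study the following languages. In all of them, conditionals may be negated and nested freely.

\begin{definition}\mbox{}
\begin{itemize}
\item \textbf{D-GF} allows only quantifiers $\exists\bar y\,(g\wedge\alpha)$, where the guard $g$ is an atom, possibly an equality, containing $\bar y$ and all free variables of $\alpha$. In \textbf{D-GF$^k$}, the number of variables and all arities are at most $k$.
\item \textbf{D-\ALC} extends \ALC{} with standpoint symbols and the concept constructor $C\cond D$. Concept and role names may be rigid. The problem is satisfiability of a concept together with a TBox that holds in all precisifications. The standard translation maps it into D-GF$^2$.
\item \textbf{D-LTL} extends LTL (with $\mathsf X$ and $\mathsf U$) by standpoint symbols and $\cond$. The domain is $(\mathbb N,<)$ and atoms are rigid or flexible unary predicates. A conditional is evaluated at the current time, and satisfiability refers to time $0$.
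\item \textbf{D-MSO} adds quantifiers over subsets of $\Delta$ to the first-order language. Flexible predicates have arity at most one. Each conditional has at most one free variable, which must be an individual variable.
\end{itemize}
\end{definition}

\section{Satisfiability Checking and Preferential Entailment}\label{sec:sat}

The truth value of a conditional does not depend on the precisification. We may therefore guess which instances of conditionals are true, and then ask whether some order agrees with the guess. This second question is independent of the underlying logic.

\begin{definition}
A \textbf{specification} consists of a set $W$ of \textbf{candidates}, a set $I=I^+\uplus I^-$ of positive and negative \textbf{indices}, and sets $A_i,B_i\subseteq W$ for $i\in I$. A \textbf{realisation} is a well-founded strict partial order $(\Pi,\prec)$ with a map $\gamma:\Pi\to W$ such that, for all $i\in I$,
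\[
\min\nolimits_\prec\gamma^{-1}(A_i)\subseteq\gamma^{-1}(B_i)\quad\text{iff}\quad i\in I^+ .
\]
For $i\in I^+$, a candidate \textbf{raises} $i$ if it is in $A_i\setminus B_i$, and \textbf{answers} $i$ if it is in $A_i$. For $i\in I^-$, it \textbf{raises} $i$ if it is in $A_i$, and \textbf{answers} $i$ if it is in $A_i\setminus B_i$.
\end{definition}

A precisification that raises a positive index needs an answer strictly below it. In a ranked order, one that raises a negative index needs an answer of no greater rank. These demands can be phrased as a game, or as an operator on sets of indices.

\begin{definition}
In a round at index $i$, \emph{Builder} picks a candidate answering $i$. \emph{Challenger} then picks an index that it raises, and the next round is played at that index. A player who cannot move loses. Builder wins an infinite play iff positive indices are picked only finitely often. Started at $d\in I^-$, this is the \textbf{ranked game} from $d$. In the \textbf{preferential game} from $d$, Challenger may pick only positive indices, and after the first round Builder may pick only candidates outside $A_d$.

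For $U\subseteq W$ and $Z,Y\subseteq I$, let $\Phi_U(Z,Y)$ be the set of indices answered by some $w\in U$ that raises only indices in $(Z\cap I^+)\cup(Y\cap I^-)$.
\end{definition}

\begin{theorem}[Order Elimination]\label{thm:elim}
Consider a specification with $I^-\neq\emptyset$.
\begin{enumerate}
\item[(a)] The following are equivalent: it has a realisation; Builder wins the preferential game from every $d\in I^-$; every $d\in I^-$ belongs to $\Phi_W(Z_d,I)$, where $Z_d=\mu Z.\,\Phi_{W\setminus A_d}(Z,I)$.
\item[(b)] The following are equivalent: it has a ranked realisation; Builder wins the ranked game from every $d\in I^-$; $I^-\subseteq\mu Z.\,\nu Y.\,\Phi_W(Z,Y)$.
\end{enumerate}
\end{theorem}

This is an infinitary form of known propositional consistency tests (see Section~\ref{sec:related}). What matters for us is that its conditions mention only single candidates and sets of indices. They never quantify over sets of candidates or over orders, and so they can be expressed in MSO.

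\begin{theorem}[Transfer]\label{thm:mso}
From a D-MSO sentence $\varphi$ one can compute in polynomial time MSO sentences $\varphi^{\mathrm p}$ and $\varphi^{\mathrm r}$ over the rigid vocabulary, with the following property. For every background $\mathfrak A$, the sentence $\varphi$ is preferentially satisfiable over $\mathfrak A$ iff $\mathfrak A\models\varphi^{\mathrm p}$, and ranked satisfiable over $\mathfrak A$ iff $\mathfrak A\models\varphi^{\mathrm r}$. Hence both problems are decidable over every class of backgrounds with a decidable MSO theory.
\end{theorem}

By Rabin's theorem~\cite{Rab69}, this applies to the infinite binary tree, to the rationals and to the class of all countable linear orders. To obtain exact bounds we use the games instead. The next theorem is our main result.

\begin{theorem}[Complexity]\label{thm:main}
Satisfiability and entailment are complete for the following classes.
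\begin{center}\upshape
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
 & ranked & preferential\\
\hline
D-LTL & \textsc{ExpSpace} & \textsc{2ExpSpace}\\
D-\ALC, and D-GF$^k$ for fixed $k\geq2$ & \textsc{2ExpTime} & \textsc{3ExpTime}\\
D-GF & \textsc{3ExpTime} & \textsc{4ExpTime}\\
\hline
\end{tabular}
\end{center}
The ranked lower bounds hold when $\Box$ is the only use of $\cond$. The lower bounds for D-\ALC{} use a single role, which is rigid.
\end{theorem}

For the upper bounds, a two-way automaton plays the game while Builder reveals each candidate one node at a time. In the preferential game the automaton must also remember the node of the initial index $d$, and this costs an exponential. The lower bounds show that the cost is real. In a partial order, a precisification can store an exponentially long address in its \emph{set of predecessors}. Asserted conditionals force elements into this set, and denied conditionals keep elements out of it.

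Leisegang et al.~\cite{LMV25} suggest reasoning by translation into classical standpoint logic. By the time and space hierarchy theorems, Theorem~\ref{thm:main} puts an unconditional limit on that approach.

\begin{corollary}
For each logic in Theorem~\ref{thm:main}, there is no polynomial-time reduction of preferential satisfiability to ranked satisfiability in that logic, nor to satisfiability in its fragment with only classical standpoint modalities.
\end{corollary}

\section{Limits of Decidability}\label{sec:limits}

The one feature of PDSL that we have left out is the unrestricted use of $\leadsto$. It allows a precisification to test whether it is itself minimal. Repeating this test along a path separates $\Pi$ into layers, which can serve as the columns of a grid.

\begin{theorem}\label{thm:local}
If $\leadsto$ is added as an unrestricted connective, then both preferential and ranked satisfiability are undecidable for D-LTL, for D-\ALC{} with one rigid role, and hence for D-GF. A single subformula $p\leadsto\bot$ suffices.
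\end{theorem}

We next consider non-monotonic entailment. Rational closure~\cite{LM92,Pea90} gives each world the lowest rank that the defaults allow. It extends to temporal defaults by instantiating them at all times.

\begin{definition}
A \textbf{default theory} consists of an LTL formula $\chi$ and a finite set $\mathcal D$ of conditionals between LTL formulas. Fix the values of the rigid atoms. Let $W$ be the set of traces with these values that satisfy $\chi$, and let $I=I^+=\mathcal D\times\mathbb N$. For $i=(\alpha\cond\beta,t)$, let $A_i$ and $B_i$ be the traces satisfying $\alpha$ and $\beta$ at $t$, respectively. Let $Z^0=\emptyset,Z^1,\dots$ be the ordinal stages of $\mu Z.\,\Phi_W(Z,\emptyset)$. Give each trace the least rank $\xi$ such that all indices it raises are in $Z^\xi$, and discard the traces with no rank.

A D-LTL formula is in the \textbf{rational closure} of $(\chi,\mathcal D)$ if, for all values of the rigid atoms, it holds at time $0$ in every trace of this ranked structure.
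\end{definition}

\begin{theorem}\label{thm:rc}
There is a fixed default theory with four defaults, using rigid atoms, whose rational closure is undecidable.
\end{theorem}

Thus one can decide what holds in all ranked models, but not what holds in the preferred ones. Ranked entailment depends only on the result of a fixed-point computation, whereas rational closure can compare its stages.

\section{Related Work}\label{sec:related}

The closest work is PDSL~\cite{LMV25} and its sequel~\cite{LMV26}, which lifts ranking-based entailment to a fragment of PDSL. That paper already expresses the standpoint modalities by conditionals, and Proposition~\ref{prop:ops} is a variant of its observation. Leisegang, Meyer and Rudolph~\cite{LMR26} study a different propositional semantics, in which each precisification carries its own order.

Our $\cond$ is the subjective first-order conditional of Friedman, Halpern and Koller~\cite{FHK00}, taken over well-founded orders. Their concern is axiomatisation. Kocurek et al.~\cite{KWW26} show that the related first-order logic of Stalnaker's conditional is not recursively axiomatisable. Plausibility orders on whole runs appear in Friedman and Halpern's account of belief change~\cite{FH97}. We know of no earlier decision procedure for the defeasible logics of Theorem~\ref{thm:main}. Defeasible LTL~\cite{CCCV23} orders time points and defeasible description logics~\cite{BCM21} order objects, so these are different formalisms.

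The ideas behind Theorem~\ref{thm:elim} come from the propositional case. The least fixed point is the tolerance test of Goldszmidt and Pearl~\cite{GP91}, and Lehmann and Magidor~\cite{LM92} already use transfinite ranks. Booth and Paris~\cite{BP98} handle denied conditionals in ranked models. Friedman and Halpern~\cite{FH94} build preferential models from one chain per denied conditional. For the guarded fragment~\cite{ANB98} we use the tree codes and two-way automata of Gr\"adel and Walukiewicz~\cite{GW99}, and Gr\"adel's representation of long addresses by tuples~\cite{Gra99}. The node of a denied conditional acts like a pebble, and Globerman and Harel~\cite{GH96} showed that a pebble can add an exponential to the succinctness of alternating automata.

Without defeasibility, standpoint LTL is \textsc{ExpSpace}-complete~\cite{DW24}, and Artale, Lutz and Toman~\cite{ALT07} proved decidability and \textsc{2ExpTime}-hardness for an S5 description logic with modalised roles. The first two ranked lower bounds are therefore essentially known. We derive them on the way to the preferential ones. Monodic fragments with counting are treated in~\cite{GR25,AHK25}. One rigid binary predicate makes the two-variable logic with counting and standpoints undecidable~\cite{GR25}, so Theorem~\ref{thm:main} has no analogue there. Theorem~\ref{thm:local} is in the spirit of the undecidability of products of transitive modal logics~\cite{GKWZ05}, whose proof also obtains a grid from layers of an order.

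\section{Conclusion}\label{sec:concl}

We have shown that defeasible modalities, defeasible sharpenings and boxed defeasible implications can be added to LTL, to \ALC{} with rigid roles and to the relational guarded fragment. With ranked orders they leave the complexity of the classical standpoint extension unchanged. With the partial orders of PDSL they add exactly one exponential. Unrestricted defeasible implication leads to undecidability, as does temporal rational closure with rigid atoms.

Our results concern arbitrary domains and ordinal ranks. We leave open satisfiability over finite domains for D-GF, and ranks restricted to $\mathbb N$. We also leave open whether rational closure is decidable without rigid atoms, and whether there are tractable fragments over lightweight description logics.

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:logic}}

\begin{proof}[of Proposition~\ref{prop:ops}]
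By well-foundedness, a set of precisifications has no minimal element iff it is empty. This gives the first equivalence. The next two restate the definitions. Both sides of the fourth say that $\sigma(e)\cap\min_\prec\states{\alpha}\subseteq\states{\beta}$. Finally, $\Box\bigwedge\mathcal K$ holds at one precisification iff $\mathcal K$ holds at all of them.\qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:sat}}

\noindent\textbf{Order Elimination Proof:}

\begin{proof}[of Theorem~\ref{thm:elim}]
We prove a cycle of three implications, for (a) and (b) together.

\smallskip\noindent\emph{From a realisation to a strategy.} Builder maintains a precisification $\pi$ and plays $\gamma(\pi)$. At a negative index $i$, she takes a minimal element of $\gamma^{-1}(A_i)$ whose image is outside $B_i$. If Challenger picks a positive index $i$, then the current $\pi$ is in $\gamma^{-1}(A_i)$ but is not minimal there, and she moves to some $\pi'\prec\pi$ in that set.

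In the preferential game from $d$, all later precisifications lie below the first, which is minimal in $\gamma^{-1}(A_d)$. So her moves are legal, and the play is finite by well-foundedness. In the ranked game, a negative index $i$ can be picked only if $\pi\in\gamma^{-1}(A_i)$, so her reply does not increase the rank. Every positive index decreases it. She therefore wins in both cases.

\smallskip\noindent\emph{From a strategy to the fixed-point condition.} We argue by contraposition. For (a), suppose $d\notin\Phi_W(Z_d,I)$. Then every answer to $d$ raises a positive index outside $Z_d$. Since $Z_d=\Phi_{W\setminus A_d}(Z_d,I)$, so does every later legal answer to an index outside $Z_d$. Hence Challenger can always move, and he wins.

For (b), let $Z_\infty=\mu Z.\nu Y.\Phi_W(Z,Y)$. Put $Y^0=I$ and $Y^{\xi+1}=\Phi_W(Z_\infty,Y^\xi)$, with intersections at limits. These sets decrease to $Z_\infty$. For $i\notin Z_\infty$, let $o(i)$ be the least $\xi$ with $i\notin Y^{\xi+1}$. Every answer to $i$ raises either a positive index outside $Z_\infty$, or a negative index $j\notin Z_\infty$ with $o(j)<o(i)$. Starting from $d\notin Z_\infty$, Challenger always picks such an index. Unless Builder gets stuck, he picks infinitely many positive ones.

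\smallskip\noindent\emph{From the fixed-point condition to a realisation.} For (a), fix $d\in I^-$. Put $Z^0=\emptyset$ and $Z^{\xi+1}=\Phi_{W\setminus A_d}(Z^\xi,I)$, with unions at limits. Give $w\in W\setminus A_d$ the least rank $\xi$ such that all positive indices it raises are in $Z^\xi$, if there is one. Let $\Pi_d$ consist of the candidates with a rank, ordered by rank. Add one new top element, mapped to a candidate witnessing $d\in\Phi_W(Z_d,I)$.

Every index in $Z^{\eta+1}$ has an answer of rank at most $\eta$, and every index in $Z^\xi$ lies in $Z^{\eta+1}$ for some $\eta<\xi$. So an element of $\Pi_d$ that raises a positive index $i$ has an element of $A_i$ strictly below it. The top element is mapped into $A_d\setminus B_d$ and has no element of $A_d$ below it. The disjoint union of the orders $\Pi_d$ is therefore a realisation.

For (b), put $Z^0=\emptyset$ and $Z^{\xi+1}=\nu Y.\Phi_W(Z^\xi,Y)$, with unions at limits. Give $w\in W$ the least rank $\xi$, if there is one, such that the positive indices it raises are in $Z^\xi$ and the negative ones are in $Z^{\xi+1}$. Let $\Pi$ consist of the candidates with a rank. Since $Z^{\xi+1}=\Phi_W(Z^\xi,Z^{\xi+1})$, every index in $Z^{\xi+1}$ has an answer of rank at most $\xi$. Positive indices are now handled as in (a).

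Let $d\in I^-$. As $d\in Z_\infty$, the set $A_d\cap\Pi$ is non-empty. Let $\xi$ be the least rank in it. An element of that rank raises $d$, so $d\in Z^{\xi+1}$. Hence $d$ has an answer of rank at most $\xi$. This answer is minimal in $A_d\cap\Pi$ and lies outside $B_d$.\qed
\end{proof}

\noindent\textbf{Transfer Proof:}

\smallskip\noindent
Given $\varphi$, let $\varphi_0$ be $\varphi\cond\bot$. Then $\varphi$ holds somewhere in a structure iff $\varphi_0$ is false in it. An \emph{instance} is the result of substituting elements for the free variables of a subformula of $\varphi_0$.

Fix a background, a set $W$ of interpretations of the flexible symbols, and a set $I$ of instances of conditionals with $\varphi_0\in I$. Call $(W,I)$ \emph{closed} if, for all $(\alpha\cond\beta)\in I$ and $w\in W$, the truth values of $\alpha$ and $\beta$ in $w$ do not depend on the values given to outermost conditional instances outside $I$.

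For $G\subseteq I$, write $w\models_G\psi$ for classical truth when an outermost conditional instance is taken to be true iff it is in $G$. The specification $S_G$ has candidates $W$, positive indices $G$ and negative indices $I\setminus G$. For $i=(\alpha\cond\beta)$ it has $A_i=\{w\mid w\models_G\alpha\}$ and $B_i=\{w\mid w\models_G\beta\}$.

\begin{lemma}\label{lem:guess}
Let $(W,I)$ be closed. Then $\varphi$ holds somewhere in a (ranked) structure with the given background and with $\gamma(\Pi)\subseteq W$ iff $S_G$ has a (ranked) realisation for some $G\subseteq I\setminus\{\varphi_0\}$.
\end{lemma}

\begin{proof}
Given the structure, let $G$ be the set of its true instances in $I$. By closedness, $\gamma^{-1}(A_i)=\states{\alpha}$ and $\gamma^{-1}(B_i)=\states{\beta}$ for every $i=(\alpha\cond\beta)$ in $I$. So the structure realises $S_G$.

Conversely, a realisation of $S_G$ is non-empty, because $\varphi_0$ is negative, and so it is a structure. We claim that $i\in I$ is true in it iff $i\in G$, by induction on the nesting depth of $\cond$. The induction hypothesis and closedness give the two equations above, and the definition of a realisation then gives the claim for $i$. In particular, $\varphi_0$ is false.\qed
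\end{proof}

\begin{proof}[of Theorem~\ref{thm:mso}]
Let $W$ contain all interpretations and $I$ all instances of conditionals. This pair is closed. Code a truth value by whether a set is empty. Then a candidate is coded by one subset of $\Delta$ per flexible symbol, and a subset of $I$ by one subset of $\Delta$ per conditional of $\varphi_0$.

For each conditional $c$, the statements ``$w$ answers $c(x)$'' and ``$w$ raises $c(x)$'' are MSO formulas in $x$ and the codes of $w$ and $G$. They are built from the antecedent and consequent of $c$, with flexible symbols and outermost conditionals replaced by set variables. So membership in $\Phi_W(Z,Y)$ is MSO-definable, and so is membership in $\Phi_{W\setminus A_d}(Z,Y)$, with $d$ as a parameter.

A least fixed point is the intersection of all pre-fixed points, and a greatest fixed point is the union of all post-fixed points. Hence the fixed-point conditions of Theorem~\ref{thm:elim} for $S_G$ are MSO formulas in $G$, of polynomial size. Add the condition $\varphi_0\notin G$, quantify $G$ existentially, and apply Lemma~\ref{lem:guess}.\qed
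\end{proof}

\noindent\textbf{Upper Bound Proof for Theorem~\ref{thm:main}:}

\smallskip\noindent
We regard infinite words as $1$-ary trees. For $m\in\{1,2\}$, a \emph{regular family} consists of:
\begin{itemize}
\item a nondeterministic B\"uchi automaton $\mathcal A$ on labelled $m$-ary trees;
\item a finite set $C$ with an element $c_0$, and sets of states $A_c,B_c$ for $c\in C$;
\item for every letter $a$, disjoint sets $C^+(a),C^-(a)\subseteq C$.
\end{itemize}
An input tree $T$ determines a specification $S(T)$. Its candidates are the accepting runs of $\mathcal A$ on $T$, and $I^\pm=\{(v,c)\mid c\in C^\pm(T(v))\}$. A run is in $A_{(v,c)}$ iff its state at $v$ is in $A_c$, and likewise for $B_{(v,c)}$.

\begin{lemma}\label{lem:aut}
Given a regular family of size $N$, consider the question whether some $S(T)$ in which $(\mathrm{root},c_0)$ is negative has a realisation.
\begin{enumerate}
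\item For ranked realisations, it is decidable in space $\mathrm{poly}(N)$ if $m=1$, and in time $2^{\mathrm{poly}(N)}$ if $m=2$.
\item For arbitrary realisations, it is decidable in space $2^{\mathrm{poly}(N)}$ if $m=1$, and in time $2^{2^{\mathrm{poly}(N)}}$ if $m=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each letter also record whether its node is the root and, if not, which child it is. A small automaton checks these records and the condition on $c_0$.

We play a round at $(v,c)$ \emph{locally} as follows. Builder picks a transition of $\mathcal A$ at $v$ whose source state answers $(v,c)$. Challenger then has two options. He may pick an index at the current node that is raised by the current state, which starts a new round. Or he may walk to a neighbour other than the node he has just left in this round. In that case Builder picks a transition there that fits the previous one, and he has the same options again. At the root, Builder must use an initial state.

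Picking a positive index has priority $3$. Picking a negative index, or walking to a node where Builder uses an accepting state, has priority $2$. All other moves have priority $1$. Builder wins an infinite play iff the largest priority seen infinitely often is $2$. This is the acceptance game of a 2APA of size $\mathrm{poly}(N)$.

We claim that Builder wins the local game iff she wins the original one. Given a winning strategy in the original game, she reveals the chosen run along Challenger's walk. An infinite walk eventually descends along a branch, so she wins it because the run is accepting. On plays with infinitely many rounds, the two winning conditions agree.

Conversely, fix a winning local strategy and a history consistent with it, ending at the start of a round at $(v,c)$. Every node $u$ is reached by exactly one walk from $v$. Label $u$ with the transition that the strategy picks at the end of that walk. For adjacent nodes one walk extends the other, so the labels form a run. Every branch shares a suffix with an infinite walk, so the run is accepting. Builder plays this run in the original game. If Challenger replies with $(u,c')$, she extends the history by the walk to $u$ and the choice of that index. The two plays have the same sequence of indices, so she wins.

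For part 1, take a 2APA that visits every node and starts the local game at every negative index. The bounds follow from Theorem~\ref{thm:elim}(b) and (A3).

For part 2, consider inputs in which exactly one negative index $d=(v,c)$ is marked. Start the local game at $d$, allow Challenger only positive indices, and after the first round forbid Builder to use a state in $A_c$ at the marked node. The argument above shows that this is equivalent to the preferential game from $d$. In particular, the runs extracted after the first round lie outside $A_d$, since Challenger can always walk to $v$.

By (A1), a 2APA of size $\mathrm{poly}(N)$ accepts exactly the correctly marked inputs on which Builder does not win. Make it nondeterministic by (A2), and project away the mark. The result has size $2^{\mathrm{poly}(N)}$, and by Theorem~\ref{thm:elim}(a) it accepts $T$ iff $S(T)$ has no realisation. Regard it as a 2APA, complement it, intersect it with the small automaton, and apply (A3).\qed
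\end{proof}

In both applications below we may assume that all predicates are flexible. Rigidity is expressed by $\Box\mathsf G(p\to\Box p)$ in D-LTL, and by $\Box\forall\bar x\,(R(\bar x)\to\Box R(\bar x))$ in D-GF. Note also that repeating a candidate or an index does not affect whether a specification has a (ranked) realisation.

\paragraph{D-LTL.} Let $C$ be the set of conditionals of $\varphi_0$ and $c_0=\varphi_0$. The letter at time $t$ lists the conditionals that are positive at $t$, and the others are negative. An input word thus describes a set $G$ of instances.

Let $\mathcal A$ be the usual B\"uchi automaton whose states record sets of subformulas~\cite{VW94}. Conditionals are treated as atoms whose values are read from the input, standpoint symbols keep their values along transitions, and no formula is required initially. Its accepting runs are the traces annotated with the subformulas true under $\models_G$, and every trace occurs. For $c=(\alpha\cond\beta)$, let $A_c$ and $B_c$ be the states containing $\alpha$ and $\beta$, respectively. Then $S(T)$ is $S_G$ up to repetition, and $N=2^{O(|\varphi|)}$. Lemmas~\ref{lem:guess} and~\ref{lem:aut}, with $\varphi_0$ taken at time $0$, give \textsc{ExpSpace} and \textsc{2ExpSpace}.

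\paragraph{D-GF.} Let $k\geq1$ bound the number of variables and the arities in $\varphi$. A \emph{tree code} labels each node of the binary tree with a non-empty set of \emph{names} from $\{1,\dots,2k\}$. Its elements are the pairs of a node and a name at that node, where pairs with the same name at adjacent nodes are identified. A tuple is \emph{local} if all its entries are named at one node. The nodes naming a local tuple form a connected set.

Let $W$ be the set of interpretations in which predicates hold only of local tuples. Let $I$ be the set of instances of conditionals with local tuples. A true guard makes the tuple under its quantifier local, so $(W,I)$ is closed.

\begin{lemma}\label{lem:tree}
If $\varphi$ is (ranked) satisfiable, then it holds somewhere in a (ranked) structure whose domain is given by a tree code and which has $\gamma(\Pi)\subseteq W$.
\end{lemma}

\begin{proof}
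Regard a model $M$ as a two-sorted first-order structure with sorts $\Delta$ and $\Pi$. The truth conditions are first-order, and suborders inherit well-foundedness and rankedness. By the L\"owenheim--Skolem theorem we may assume that $\Delta$ is countable.

Label each node $v$ of the binary tree with a non-empty set $D_v\subseteq\Delta$ of size at most $k$. A left child repeats the label of its parent. The right children along each maximal left branch list every such set infinitely often. With $2k$ names we can name the members of each $D_v$ so that, at equal or adjacent nodes, two names coincide iff the members do. This gives a tree code, together with a map $h$ from its elements to $\Delta$ that is a bijection from the elements named at $v$ onto $D_v$.

Let $M'$ have the same $\Pi$ and $\prec$ as $M$. Let $R(\bar a)$ hold at $\pi$ in $M'$ iff $\bar a$ is local and $R(h\bar a)$ holds at $\pi$ in $M$. We show by induction that $M',\pi\Vdash\psi(\bar a)$ iff $M,\pi\Vdash\psi(h\bar a)$, for all subformulas $\psi$, local $\bar a$ and $\pi\in\Pi$. Atoms, equalities and Boolean connectives are immediate. So are conditionals, as the order is unchanged.

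For a guarded quantifier, a witness $\bar b$ in $M'$ makes $\bar a\bar b$ local, and the induction hypothesis applies. Conversely, let $\bar b$ be a witness in $M$, and let $\bar a$ be named at $v$. Some right child of a node on the left branch from $v$ is labelled with the set of entries of $h\bar a$ and $\bar b$. That node names $\bar a$ and preimages of $\bar b$, and the induction hypothesis applies again.\qed
\end{proof}

There are at most $\ell=|\varphi_0|\cdot(2k)^k$ instances written with names. Let $C$ consist of those that are conditionals, and let $c_0=\varphi_0$. A letter gives a set of names, and declares each member of $C$ over these names to be positive or negative. A state of $\mathcal A$ contains the letter and a set $\Theta$ of instances over its names. The automaton checks the following.
\begin{enumerate}
\item $\Theta$ respects the Boolean connectives and equality of names, and its conditionals are those declared positive. It contains $\exists\bar y\,(g\wedge\psi)$ whenever it contains a witness $(g\wedge\psi)[\bar b/\bar y]$.
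\item The sets at adjacent nodes agree on the instances over their shared names.
\item Each existential instance in $\Theta$ with no witness in $\Theta$ points to a neighbour that shares its names, and there it does not point back.
\item No chain of pointers for one instance is infinite.
\end{enumerate}
Pointers are stored in the states. By condition 3, an infinite chain eventually only descends. So condition 4 is a B\"uchi condition, by the breakpoint construction~\cite{MH84}. The size of the family is $N=2^{O(\ell)}$.

Take an accepting run. By condition 2 and connectedness, whether a local instance is in $\Theta$ is independent of the node naming it. So the letters define a set $G\subseteq I$, and the atoms in the sets $\Theta$ define some $w\in W$. By induction, a local instance is in $\Theta$ iff it is true in $w$ under $\models_G$. For an existential instance, one direction follows its pointers to a witness. For the other, a true guard places the witness and the parameters at one node, where condition 1 applies.

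Conversely, suppose that the letters describe some $G$. Then each $w\in W$ gives an accepting run: take the true instances, and let each pointer lead towards a nearest witness. Define $A_c$ and $B_c$ as for D-LTL. If $S(T)$ has a negative index and a realisation, then some accepting run exists, so the letters of $T$ do describe a set $G$. For such inputs, $S(T)$ is $S_G$ up to repetition.

Lemmas~\ref{lem:guess}, \ref{lem:aut} and~\ref{lem:tree} now apply. In general $N$ is doubly exponential, which gives \textsc{3ExpTime} and \textsc{4ExpTime}. For fixed $k$ it is singly exponential, which gives \textsc{2ExpTime} and \textsc{3ExpTime} for D-GF$^k$ and D-\ALC.

\bigskip
\noindent\textbf{Lower Bound Proof for Theorem~\ref{thm:main}:}

\paragraph{The source problem.} A tiling system has a finite set $\mathcal T$ of tiles, relations $H,V\subseteq\mathcal T^2$, a tile $\tau_0$, and sets $\mathcal T_{\mathrm{end}},\mathcal T_1,\dots,\mathcal T_m\subseteq\mathcal T$. An \emph{$L$-row} is a sequence of $L$ tiles that ends in $\mathcal T_{\mathrm{end}}$ and whose consecutive tiles are related by $H$. An \emph{$L$-solution} is a set of $L$-rows such that:
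\begin{itemize}
\item some member starts with $\tau_0$;
\item for each $j\leq m$, every member is related cell by cell through $V$ to a member that starts in $\mathcal T_j$.
\end{itemize}
Acceptance by a deterministic ($m=1$) or alternating ($m=2$) Turing machine in space $L$ reduces in polynomial time to the existence of an $L$-solution (cf.~\cite{Chl86}).

To recall why, assume that every configuration has $m$ numbered successors, and that every computation eventually idles in an accepting or rejecting state. A tile shows three adjacent symbols of a configuration, the number $e$ of the move that produced it, and a number $j\leq m$. The relation $H$ makes the windows overlap and keeps $e$ and $j$ constant. The relation $V$ applies the move $e$ of the new tile, and requires its numbers to satisfy $e=j$ if the old window shows a universal state. No tile shows a rejecting state. The set $\mathcal T_j$ contains the left-end tiles with number $j$, and $\mathcal T_{\mathrm{end}}$ contains the right-end tiles. Extra tiles starting with $\tau_0$ spell out the initial configuration.

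\paragraph{A common notation.} We write axioms about \emph{points} linked by a rigid successor relation $R$. Each axiom must hold at all points in all precisifications, and there is a further condition on an initial point. The formula $\nx\beta$ says that all successors satisfy $\beta$, and $\ex\beta$ says that some successor does. We always include the axiom $\ex\top$.

In D-LTL, both operators are $\mathsf X$, the axioms are placed under $\Box\mathsf G$, and $m=1$. In D-\ALC, they are $\forall R$ and $\exists R$, the axioms form the TBox, and $m=2$. A \emph{path} is an infinite $R$-path from the initial point. An atom $p$ is \emph{persistent} if it is flexible and subject to $p\to\nx p$ and $\neg p\to\nx\neg p$. Atoms are flexible unless we say otherwise.

\paragraph{Basic axioms.} Let $K=2^n$. Rigid atoms $i_1,\dots,i_n$ give each point a \emph{position}, which is $0$ initially and increases modulo $K$ along $R$. That is, $i_j$ changes its value iff all $i_{j'}$ with $j'<j$ hold. The formulas $\at{First}$ and $\at{Last}$ describe positions $0$ and $K-1$. Persistent atoms $u_1,\dots,u_n$ allow a precisification to store a position. Put $\at{Eq}:=\bigwedge_j(i_j\leftrightarrow u_j)$, and add the axiom $\Diamond\at{Eq}$.

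For Boolean combinations $\alpha,\beta$ of rigid atoms, let $\mathrm{Copy}(\alpha,\beta)$ consist of the following axioms, where $f$ is a fresh atom:
\[
\at{Eq}\wedge\alpha\to\nx f,\qquad f\wedge\neg\at{Eq}\to\nx f,\qquad f\wedge\at{Eq}\to\beta .
\]
Together with $\Diamond\at{Eq}$, they force $\beta$ to hold $K$ steps after $\alpha$ on every path. Conversely, if the points form a tree with this property, the three axioms hold when $f$ is given its least extension satisfying the first two.

Tiles are rigid atoms. Exactly one holds at each point, and $\tau_0$ holds initially. A set of tiles stands for its disjunction, and $H(\tau)$ and $V(\tau)$ are the sets of tiles to which $\tau$ is related. Two formulas $\at{Cell}$ and $\at{End}$, chosen below, mark the last point of a cell and of a row. For all tiles $\tau$ and $j\leq m$, add
\begin{gather*}
\tau\wedge\neg\at{Cell}\to\nx\tau,\qquad\tau\wedge\at{Cell}\wedge\neg\at{End}\to\nx H(\tau),\\
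\at{End}\to\mathcal T_{\mathrm{end}},\qquad\at{End}\to\ex\mathcal T_j .
\end{gather*}
Suppose that every path in a model splits into rows of $L$ cells, and that consecutive rows on a path respect $V$. Then the rows that occur on paths form an $L$-solution. In the other direction, we will use the \emph{unfolding} of a solution. This is the tree that starts with an initial row and, after each row, branches into one chosen next row for each $j\leq m$.

\paragraph{Rows of length $K$.} Put $\at{Cell}:=\top$ and $\at{End}:=\at{Last}$, and add $\mathrm{Copy}(\tau,V(\tau))$ for each tile. Every model yields a $K$-solution. The unfolding of a $K$-solution yields a model, with one precisification per stored position and the empty order, which is ranked. Conditionals are used only to express $\Box$. This gives the ranked lower bounds for D-LTL and D-\ALC, since alternating exponential space equals \textsc{2ExpTime}~\cite{CKS81}.

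\paragraph{Rows of length $2^K$.} Now a cell consists of $K$ points. A rigid atom $\at{bit}$ spells out its \emph{address} $x\in\{0,1\}^K$, least significant bit first. With further rigid atoms $\at{carry}$ and $\at{zero}$, put $\at{Cell}:=\at{Last}$ and $\at{End}:=\at{Last}\wedge\at{bit}\wedge\at{carry}$. Require $\at{zero}$ initially, and add the following to the basic axioms, where $\oplus$ is exclusive or:
\begin{gather*}
\at{zero}\to\neg\at{bit},\qquad\at{zero}\wedge\neg\at{Last}\to\nx\at{zero},\qquad\at{First}\to\at{carry},\\
\neg\at{Last}\wedge\at{bit}\wedge\at{carry}\to\nx\at{carry},\qquad
\neg\at{Last}\wedge\neg(\at{bit}\wedge\at{carry})\to\nx\neg\at{carry},\\
\mathrm{Copy}(\at{bit}\oplus\at{carry},\at{bit}),\qquad\mathrm{Copy}(\neg(\at{bit}\oplus\at{carry}),\neg\at{bit}).
\end{gather*}
On every path the addresses count modulo $2^K$ from $0$, so each row has $2^K$ cells.

It remains to enforce $V$, and for this we use the order. Let $\at{ptr}$ and $\at{val}$ be persistent. Call a precisification a \emph{pointer} if it satisfies $\at{ptr}$, and a \emph{tester} otherwise. A tester stores a position and a bit value. Put
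\[
\at{Agree}:=\neg\at{ptr}\wedge\at{Eq}\wedge(\at{bit}\leftrightarrow\at{val}),\qquad
\at{Differ}:=\neg\at{ptr}\wedge\at{Eq}\wedge(\at{bit}\oplus\at{val}).
\]
With new atoms $\at{obj}$, $\at{sel}$, $\at{wait}_\tau$ and $\at{seek}_\tau$, add the following for all tiles $\tau$:
\begin{gather}
\at{Differ}\to\at{obj},\qquad\at{obj}\wedge\neg\at{Last}\to\nx\at{obj},\label{ax:obj}\\
\at{sel}\wedge\neg\at{Last}\to\nx\at{sel},\qquad\neg\at{sel}\wedge\neg\at{Last}\to\nx\neg\at{sel},\label{ax:sel}\\
\at{wait}_\tau\wedge\neg\at{End}\to\nx\at{wait}_\tau,\qquad\at{wait}_\tau\wedge\at{End}\to\nx\at{seek}_\tau,\label{ax:wait}\\
\at{seek}_\tau\wedge\neg\at{sel}\to\neg\at{End}\wedge\nx\at{seek}_\tau,\qquad\at{seek}_\tau\wedge\at{sel}\to V(\tau),\label{ax:seek}\\
((\at{ptr}\wedge\at{sel})\vee\at{Agree})\cond\neg\at{ptr},\label{ax:pos}\\
\at{Last}\wedge\tau\to\neg\big((\at{ptr}\vee\at{obj})\cond\neg(\at{ptr}\wedge\at{wait}_\tau)\big).\label{ax:neg}
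\end{gather}

\begin{lemma}\label{lem:long}
These axioms are preferentially satisfiable iff there is a $2^K$-solution.
\end{lemma}

\begin{proof}
Take a model, a path, and a cell $D$ on it with address $x$ and tile $\tau$. By~\eqref{ax:neg}, at the last point of $D$ there is a pointer $\pi$ that satisfies $\at{wait}_\tau$ and is minimal for $\at{ptr}\vee\at{obj}$. By~\eqref{ax:wait}, it satisfies $\at{seek}_\tau$ at the start of the next row. By~\eqref{ax:seek} and~\eqref{ax:sel}, it satisfies $\at{sel}$ throughout some cell $D'$ of that row whose tile is in $V(\tau)$. It suffices to show that the address $x'$ of $D'$ equals $x$.

Let $j<K$. At position $j$ of $D'$, the pointer $\pi$ satisfies the antecedent of~\eqref{ax:pos} but not its consequent. So there is some $\rho\prec\pi$ that is minimal for the antecedent. By~\eqref{ax:pos}, $\rho$ is a tester, and hence satisfies $\at{Agree}$. By persistence, $\rho$ is a tester storing $(j,x'_j)$ along the whole path. If $x_j\neq x'_j$, then $\rho$ satisfies $\at{Differ}$ at position $j$ of $D$. By~\eqref{ax:obj} it then satisfies $\at{obj}$ at the last point of $D$, contradicting the minimality of $\pi$. Thus $x=x'$.

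Conversely, take the unfolding of a solution. Let $\Pi$ consist of a tester $\rho_{j,\varepsilon}$ storing $(j,\varepsilon)$ for each $j<K$ and $\varepsilon\in\{0,1\}$, and a pointer $\pi_x$ storing $(0,0)$ for each address $x$. The only comparabilities are
\[
\rho_{j,\varepsilon}\prec\pi_x\quad\text{iff}\quad x_j=\varepsilon .
\]
Give $\at{obj}$ its least extension satisfying~\eqref{ax:obj}. In testers, $\at{sel}$, $\at{wait}_\tau$ and $\at{seek}_\tau$ are false. In $\pi_x$, the atom $\at{sel}$ holds exactly in the cells with address $x$. If such a cell has tile $\tau$, then $\at{wait}_\tau$ holds from its last point to the end of its row. In each next row, $\at{seek}_\tau$ then holds from the start up to and including the first point of the cell with address $x$. Axioms \eqref{ax:obj}--\eqref{ax:seek} hold.

Consider a cell with address $x$ and tile $\tau$. At its position $j$, the antecedent of~\eqref{ax:pos} holds exactly in $\pi_x$ and $\rho_{j,x_j}$, and only the latter is minimal. At its last point, $\at{ptr}\vee\at{obj}$ holds exactly in the pointers and in the testers $\rho_{j,\varepsilon}$ with $\varepsilon\neq x_j$. None of these is below $\pi_x$, which satisfies $\at{wait}_\tau$. So \eqref{ax:pos} and~\eqref{ax:neg} hold.\qed
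\end{proof}

The axioms have polynomial size, and $2^K=2^{2^n}$. Hence preferential satisfiability is \textsc{2ExpSpace}-hard for D-LTL. For D-\ALC, and so for D-GF$^k$ with $k\geq2$, it is hard for alternating doubly exponential space, which equals \textsc{3ExpTime}.

\paragraph{Unbounded arity.} In D-GF we implement the same axioms with $m=2$ and with $2^n$ position bits, so that $K=2^{2^n}$. Give every predicate two extra arguments $p,q$. The initial condition $\iota$ becomes $\exists x\,p\,q\,(\at{Pt}(x,p,q)\wedge p\neq q\wedge\iota)$, where the rigid predicate $\at{Pt}$ marks points. From now on we suppress the arguments $p,q$. Each axiom is universally quantified under $\Box$, with guard $\at{Pt}(x)$. The operators $\nx$ and $\ex$ are guarded by $R(x,y)$, and we require $R(x,y)\to\at{Pt}(y)$.

Take a rigid predicate $E(x,y,\bar z,\bar z')$ with $|\bar z|=|\bar z'|=n$, and the guarded axioms
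\[
\at{Pt}(x)\to E(x,x,p,\dots,p),\qquad R(x,y)\to E(x,y,p,\dots,p).
\]
A further axiom, guarded by $E$, says that each of the last $2n$ arguments equals $p$ or $q$, and that $E$ still holds when any one of them is replaced by $q$. So if $x$ is a point and $y$ is $x$ or a successor of $x$, then $E(x,y,\bar z,\bar z')$ holds exactly for $\bar z,\bar z'\in\{p,q\}^n$.

Read these tuples as numbers below $2^n$. Replace the atoms $i_j$ and $u_j$ by $i(x,\bar z)$ and $u(x,\bar z)$. The subscripts $j,j'$ occur only in $\at{First}$, $\at{Last}$, $\at{Eq}$, the persistence of the $u_j$, and the increment of the position. In each place, replace conjunction over subscripts by universal quantification guarded by $E$. For example, the increment along $R(x,y)$ becomes
\[
\forall\bar z\,\Big(E(x,y,\bar z,\bar z)\to\big[(i(x,\bar z)\oplus i(y,\bar z))\leftrightarrow
\forall\bar z'\,\big(E(x,y,\bar z,\bar z')\to(\bar z'<\bar z\to i(x,\bar z'))\big)\big]\Big),
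\]
where $\bar z'<\bar z$ is a Boolean combination of equalities of polynomial size.

Both correctness arguments apply unchanged, with $p$ and $q$ added to the domain of the unfolding. Rows of length $K$ give \textsc{3ExpTime}-hardness using only $\Box$. Rows of length $2^K$ give \textsc{4ExpTime}-hardness of preferential satisfiability.

All the classes in Theorem~\ref{thm:main} are closed under complement, and $\varphi$ is unsatisfiable iff the empty knowledge base entails $\neg\varphi$. With Proposition~\ref{prop:ops}, the bounds for entailment follow. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proofs for Section~\ref{sec:limits}}

\begin{proof}[of Theorem~\ref{thm:local}]
It is undecidable whether a system $(\mathcal T,H,V)$ tiles the plane~\cite{Ber66}. By K\"onig's lemma, it does so iff it tiles $O=\{(j,r)\in\mathbb N^2\mid j\leq r\}$, since $O$ contains arbitrarily large squares.

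We use the notation of the lower bound proof, with a new set of axioms. The tiles and $\at{End}$ are rigid atoms, and exactly one tile holds at each point. The initial condition is $\Box(\at{rest}\wedge\neg\at{old})$. The other axioms are $\ex\top$ and
\begin{gather}
\at{low}\leftrightarrow\neg(\at{rest}\leadsto\bot),\qquad\Diamond\at{low},\qquad\at{End}\to\nx\at{rest},\label{u1}\\
\neg\at{End}\wedge\at{rest}\wedge\neg\at{low}\to\nx\at{rest},\qquad
\neg\at{End}\wedge(\neg\at{rest}\vee\at{low})\to\nx\neg\at{rest},\label{u2}\\
\at{old}\vee\at{low}\to\nx\at{old},\qquad\neg(\at{old}\vee\at{low})\to\nx\neg\at{old},\label{u3}\\
\at{low}\to(\at{End}\leftrightarrow\neg\at{old}),\qquad\tau\wedge\neg\at{End}\to\nx H(\tau),\label{u4}\\
\at{low}\wedge\tau\to\nx f_\tau,\qquad f_\tau\wedge\neg\at{low}\to\nx f_\tau,\qquad f_\tau\wedge\at{low}\to V(\tau).\label{u5}
\end{gather}
In a model, define the layers $\Lambda_j=\min_\prec(\Pi\setminus\bigcup_{j'<j}\Lambda_{j'})$. Fix a path, and cut it into rows after each $\at{End}$. Number the rows, and the points in each row, from $0$.

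By \eqref{u1}, \eqref{u2} and induction on $j$, at point $j$ of any row the atom $\at{rest}$ holds exactly outside $\bigcup_{j'<j}\Lambda_{j'}$. So $\at{low}$ holds there exactly on $\Lambda_j$, which is non-empty. By~\eqref{u3}, a precisification satisfies $\at{old}$ iff it satisfied $\at{low}$ earlier on the path. By~\eqref{u4}, a row therefore ends exactly when it reaches a layer not reached before. Hence row $r$ has $r+1$ points, and it respects $H$.

A member of $\Lambda_j$ satisfies $\at{low}$ exactly at point $j$ of each row $r\geq j$. So \eqref{u5} enforces $V$ in column $j$, and we obtain a tiling of $O$.

Conversely, write the rows of a tiling of $O$ along one path, and let $(\Pi,\prec)=(\mathbb N,<)$, which is ranked. At point $j$ of a row, let $\at{rest}$ hold in the precisifications $\pi\geq j$ and $\at{low}$ in $\pi=j$. Give $\at{old}$ and the $f_\tau$ the least extensions that their axioms require. All axioms hold.\qed
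\end{proof}

\begin{proof}[of Theorem~\ref{thm:rc}]
Let $e$ range over four rigid atoms $\at{inc}_1,\at{dec}_1,\at{inc}_2,\at{dec}_2$, and take a flexible atom $z_e$ for each. Put
\[
\chi=\bigwedge_e\big(z_e\wedge\mathsf G(\mathsf Xz_e\to z_e)\big),\qquad
\mathcal D=\{(e\wedge z_e)\cond\neg\mathsf Xz_e\}_e .
\]
Thus each $z_e$ holds on a non-empty initial segment of $\mathbb N$. Fix the rigid atoms, and let $\#_e(t)$ be the number of times before $t$ at which $e$ holds.

A trace raises the default for $e$ at time $t$ iff $e$ holds at $t$ and $z_e$ holds at $t+1$. Hence every trace with $z_e$ at time $t$ raises the indices at the $\#_e(t)$ earlier occurrences of $e$. The trace in which $z_e$ holds last at $t$, and the other three atoms hold only at $0$, raises no others. By induction on $j\geq1$, the index at the $j$th occurrence of $e$ first appears in $Z^j$. So the least rank of a trace with $z_e$ at time $t$ is $\#_e(t)$. It follows that, for $r\in\{1,2\}$, the conditional
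\[
\at{pos}_r:=(z_{\at{inc}_r}\vee z_{\at{dec}_r})\cond\neg z_{\at{inc}_r}
\]
holds at $t$ iff $\#_{\at{dec}_r}(t)<\#_{\at{inc}_r}(t)$.

Given a deterministic two-counter machine, take a rigid atom for each instruction, and let the instruction $\at{halt}$ repeat forever. Let $\psi$ be the D-LTL formula saying that:
\begin{itemize}
\item the first instruction holds at time $0$, and exactly one instruction holds at each time;
\item at each time, the four atoms $e$ and the next instruction are as the current instruction prescribes, with $\at{pos}_r$ as the test that counter $r$ is non-zero.
\end{itemize}
By induction on time, $\psi$ holds iff these rigid atoms describe the computation of the machine from empty counters. So $\psi\to\mathsf G\neg\at{halt}$ is in the rational closure of $(\chi,\mathcal D)$ iff the machine does not halt.\qed
\end{proof}

\end{document}
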